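# A short proof that extension on a variable preserves minimum specification number

Claude

*Autonomous unpublished manuscript*

**Abstract.** At least $n+1$ labelled points are needed to distinguish a Boolean threshold function of $n$ variables from all the others. Lozin, Zamaraev, Zamaraeva and Zolotykh proved that if a positive threshold function of $n\ge 2$ variables attains this bound, then so does its extension on a variable. We give a short, self-contained proof that does not need positivity: exchanging one weight with the constant term turns the extension into the disjunction with a new variable. We also give a short proof of their second theorem, that the symmetric variables extension of a positive function attaining the bound attains it as well, provided that this extension is threshold.

*Keywords:* Boolean threshold function, specification number, essential points, self-dualization

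## 1. Introduction

The specification number of a threshold function measures how many examples a teacher must show before a learner can rule out every other threshold function. For functions of $n$ variables it is at least $n+1$ [5]. Let $\mathcal T_n$ be the class of functions for which equality holds.

Anthony, Brightwell and Shawe-Taylor [2] showed that the disjunction or conjunction with a new variable, called *adding a variable*, takes a function in $\mathcal T_n$ with no irrelevant variables to $\mathcal T_{n+1}$. Hence $\mathcal T_n$ contains the linear read-once functions with $n$ relevant variables. Further members were found in [6]. Lozin, Zamaraev, Zamaraeva and Zolotykh [7] then introduced two more operations. Their main theorem says that *extension on a variable* takes positive functions in $\mathcal T_n$, $n\ge2$, to $\mathcal T_{n+1}$ [7, Theorem 6]. The same holds for *symmetric variables extension* whenever the result is threshold [7, Theorem 7].

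Besides the lemma on adding a variable, the proof of the main theorem in [7] uses the asummability criterion, characterizations of inessential zeros and ones, a bound for self-dual functions, and an analysis of extremal points. Anthony [1] recently treated these operations geometrically. Following Zuev, he identifies the specification number with the number of facets of the cone of weights. He then shows that adding a variable and extension on a variable both replace this cone by its product with a half-line. He also reproves the second theorem and determines when the symmetric variables extension is threshold. This is the closest earlier work. (Our account of it is based on its opening sections, not on a line-by-line comparison with its Section 8.)

In the present paper we show that extension on a variable needs no analysis of its own. An explicit involution on Boolean functions, which preserves the specification number, turns it into the operation of adding a variable. The main theorem is therefore the lemma of [2] combined with one identity. We never determine the cone of weights, the essential points or the extremal points of the extension, and we use neither summability nor a separate argument for self-dual functions. The involution itself is classical: it comes from the self-dualization of Goto and Takahasi [4] (see also [8]). Our contribution is the identity.

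Section 2 contains the standard facts we need, all with proofs. In Section 3 we prove the lemma of [2] and the main theorem, for all functions in $\mathcal T_n$ with $n\ge2$, positive or not. The second theorem is proved in Section 4. None of the proofs relies on a cited result.

## 2. Preliminaries

Let $n\geq 1$ and $B=\{-1,1\}$, where $-1$ stands for false and $1$ for true. Thus $\vee$ is the maximum, $\wedge$ is the minimum, and $\overline x=-x$. *Juxtaposition always means multiplication of numbers.* This encoding differs from the $\{0,1\}$ encoding of [7] by an affine substitution, which affects none of the notions below.

A Boolean function $f\colon B^n\to B$ is *positive* if it is non-decreasing in each variable. Fixing $x_j=a$ gives the function $f_{|x_j=a}$. If $f_{|x_j=1}\ne f_{|x_j=-1}$, then $f$ *depends* on $x_j$; otherwise $x_j$ is *irrelevant*.

### 2.1. Threshold and linear read-once functions

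An affine function $\ell(\mathbf x)=w_0+w_1x_1+\dots+w_nx_n$ *represents* $f$ if $f(\mathbf x)\ell(\mathbf x)>0$ for all $\mathbf x\in B^n$. The functions that have a representation are the *threshold functions*. Each of them becomes positive when the variables with negative coefficients are negated.

A *nested formula* is built from a literal by repeatedly taking the disjunction or conjunction with a literal of a new variable. The constants and the functions given by nested formulas are called *linear read-once*.

### 2.2. Essential points and specifying sets

Let $f$ be a threshold function on $B^n$. A set $S\subseteq B^n$ *specifies* $f$ if every other threshold function differs from $f$ somewhere on $S$. The least size of such a set is the *specification number* $\sigma(f)$, and $\mathcal T_n$ consists of the threshold functions on $B^n$ with $\sigma(f)=n+1$.

A point is *essential* for $f$ if changing the value of $f$ at this point alone gives a threshold function. We write $E(f)$ for the set of essential points. Permuting or negating variables, and negating the function, preserve thresholdness and $\sigma$ and carry essential points to essential points.

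The first lemma is well known [2, 3, 5].

**Lemma 1.** *Let $f$ be a threshold function on $B^n$. Then $\sigma(f)=|E(f)|$, and $E(f)$ lies in no affine hyperplane. In particular, $\sigma(f)\ge n+1$.*

**Proof.** Every specifying set contains $E(f)$, so for the equality it is enough to show that $E(f)$ specifies $f$. Let $\ell$ represent $f$ and let $m$ represent some $h\neq f$. We may perturb $m$ so that the ratios $m(\mathbf x)/\ell(\mathbf x)$, $\mathbf x\in B^n$, are distinct, because each coincidence is a non-trivial linear equation in the coefficients of $m$. Let the smallest ratio occur at $\mathbf p$. It is negative since $h\ne f$, and so $h(\mathbf p)\ne f(\mathbf p)$. For $t$ strictly between the two smallest ratios, $m-t\ell$ represents a function that differs from $f$ only at $\mathbf p$. Hence $\mathbf p\in E(f)$, as required.

Now suppose that a non-zero affine function $m$ vanishes on $E(f)$. Choose $\mathbf p\in B^n$ with $m(\mathbf p)\neq0$. For $t$ of large absolute value and suitable sign, $\ell+tm$ represents a function that agrees with $f$ on $E(f)$ but not at $\mathbf p$, a contradiction. □

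The parallelogram argument in the next lemma is taken from [7, Lemmas 1 and 5]. Part (b) is known from [2].

**Lemma 2.** *Let $f\in\mathcal T_n$ with $n\ge2$. Then*

(a) *a non-zero vector can be written as $\mathbf p-\mathbf q$ with $\mathbf p,\mathbf q\in E(f)$ in at most one way;*

(b) *$f$ depends on all its variables.*

**Proof.** By Lemma 1, the $n+1$ points of $E(f)$ are affinely independent, which gives (a). If $x_j$ were irrelevant, then negating the $j$-th coordinate would preserve $E(f)$. This set would split into pairs with the same difference, and (a) would give $n+1\le2$. □

We finish with two elementary ways of excluding essential points. The second is a local form of the fact, known from [2], that essential points of a positive function with no irrelevant variables are extremal.

**Observation 1.** *Let $g$ be a threshold function on $B^{n+1}$ and let $\alpha\colon B^n\to B^{n+1}$ be an injective map whose coordinates are affine functions. If $\alpha(\mathbf x)\in E(g)$, then $\mathbf x\in E(g\circ\alpha)$.*

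**Proof.** If a threshold function $h$ differs from $g$ exactly at $\alpha(\mathbf x)$, then $h\circ\alpha$ and $g\circ\alpha$ are threshold functions that differ exactly at $\mathbf x$. □

**Observation 2.** *Let $g$ be a positive threshold function that depends on $x_j$, and let $\mathbf q$ be obtained from $\mathbf p$ by raising the $j$-th coordinate from $-1$ to $1$. If $g(\mathbf p)=g(\mathbf q)=1$, then $\mathbf q\notin E(g)$. If $g(\mathbf p)=g(\mathbf q)=-1$, then $\mathbf p\notin E(g)$.*

**Proof.** The function $g$ strictly increases along some edge of the cube in direction $j$, and this edge is disjoint from $\{\mathbf p,\mathbf q\}$. After the value at the indicated point is changed, the function also strictly decreases from $\mathbf p$ to $\mathbf q$. A representation would need both $w_j>0$ and $w_j<0$. □

## 3. Extension on a variable

We begin with the result of [2] on adding a variable, in the case that we need.

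**Lemma 3.** *If $f\in\mathcal T_n$ depends on all its variables and $y$ is a new variable, then $y\vee f\in\mathcal T_{n+1}$.*

**Proof.** After negating some variables we may assume that $f$ is positive. Then $g=y\vee f$ is positive and depends on $x_1,\dots,x_n$. If $\ell$ represents $f$, then $\ell(\mathbf x)+M(1+y)$ represents $g$ for large $M$.

Since $g(\mathbf x,-1)=f(\mathbf x)$, Observation 1 shows that $g$ has at most $n+1$ essential points with $y=-1$. Since $g(\mathbf x,1)=1$ for all $\mathbf x$, Observation 2 excludes every point with $y=1$ other than $(-1,\dots,-1,1)$. Thus $|E(g)|\le n+2$, and Lemma 1 gives $\sigma(g)=n+2$. □

**Definition 1** ([7]). Let $f$ be a Boolean function on $B^n$ and let $y$ be a new variable. The *extension of $f$ on the variable $x_i$* is
$$f^{(x_i,y)}=\big(x_i\wedge(y\vee f_{|x_i=1})\big)\vee\big(y\wedge f_{|x_i=-1}\big).$$

Substituting the four values of $(x_i,y)$ gives
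$$f^{(x_i,y)}(\mathbf x,y)=\begin{cases}x_i&\text{if } y=x_i,\\ f(\mathbf x)&\text{if } y=-x_i.\end{cases}\tag{1}$$

If the constant $1$ is put in place of $x_i$ in the first value and in the two conditions, then (1) becomes the definition of $y\vee f$. This suggests exchanging the roles of a variable and the constant. We write $\mathbf x=(x_1,\mathbf z)$ with $\mathbf z\in B^{n-1}$.

**Definition 2.** The *switch* of a Boolean function $f$ is the Boolean function
$$\widetilde f(x_1,\mathbf z)=x_1\,f(x_1,x_1\mathbf z).$$

Both $f$ and $\widetilde f$ are restrictions of the self-dualization $x_0f(x_0\mathbf x)$ of [4], obtained by setting $x_0=1$ and $x_1=1$ respectively.

**Lemma 4.** *A Boolean function $f$ belongs to $\mathcal T_n$ if and only if $\widetilde f$ does.*

**Proof.** Since $x_1^2=1$, switching twice returns $f$. If $w_0+w_1x_1+\mathbf w\cdot\mathbf z$ represents $f$, then
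$$x_1\big(w_0+w_1x_1+\mathbf w\cdot(x_1\mathbf z)\big)=w_1+w_0x_1+\mathbf w\cdot\mathbf z$$
represents $\widetilde f$. So the switch permutes the threshold functions. Let $\varphi$ be the involution $(x_1,\mathbf z)\mapsto(x_1,x_1\mathbf z)$ of $B^n$. Two functions agree on a set $S$ exactly when their switches agree on $\varphi(S)$. Hence $S$ specifies $f$ exactly when $\varphi(S)$ specifies $\widetilde f$. □

The main theorem now follows. For positive $f$ it is [7, Theorem 6].

**Theorem 1.** *Let $n\ge2$ and $f\in\mathcal T_n$. Then $f^{(x_i,y)}\in\mathcal T_{n+1}$ for every $i\in\{1,\dots,n\}$.*

**Proof.** We may assume that $i=1$. Let $g=f^{(x_1,y)}$. By (1),
$$\begin{aligned}
\widetilde g(x_1,\mathbf z,1)&=x_1\,g(x_1,x_1\mathbf z,x_1)=x_1^2=1,\\
\widetilde g(x_1,\mathbf z,-1)&=x_1\,g(x_1,x_1\mathbf z,-x_1)=x_1f(x_1,x_1\mathbf z)=\widetilde f(x_1,\mathbf z).
\end{aligned}$$
In other words,
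$$\widetilde g=y\vee\widetilde f.\tag{2}$$
The function $\widetilde f$ belongs to $\mathcal T_n$ by Lemma 4 and depends on all its variables by Lemma 2(b). So $\widetilde g\in\mathcal T_{n+1}$ by Lemma 3, and $g\in\mathcal T_{n+1}$ by Lemma 4. □

The assumption $n\ge2$ cannot be dropped. The extension of $x_1\in\mathcal T_1$ does not depend on $y$, so it is not in $\mathcal T_2$.

The switch also gives a quick proof of [7, Theorem 5], which includes the examples of [6].

**Corollary 1.** *For $3\le k\le n-1$, the positive function*
$$f_{n,k}=(x_1\wedge x_2)\vee\dots\vee(x_1\wedge x_k)\vee(x_2\wedge x_3\wedge\dots\wedge x_n)$$
*belongs to $\mathcal T_n$, depends on all its variables, and is not linear read-once.*

**Proof.** The switch of $f_{n,k}$ equals $x_2\vee\dots\vee x_k$ when $x_1=1$, and $x_2\vee\dots\vee x_n$ when $x_1=-1$. Hence it is given by the nested formula
$$x_2\vee\dots\vee x_k\vee\big(\overline{x_1}\wedge(x_{k+1}\vee\dots\vee x_n)\big).$$
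This formula is built from $x_n\in\mathcal T_1$ in $n-1$ steps, each of which is, up to negations, the disjunction with a new variable. Lemmas 2(b), 3 and 4 show that $f_{n,k}$ belongs to $\mathcal T_n$ and depends on all its variables.

In the formula defining $f_{n,k}$, no term is a single variable and no variable occurs in every term. So fixing one variable never makes $f_{n,k}$ constant. A nested formula, however, becomes constant for a suitable value of its outermost variable. □

## 4. Symmetric variables extension

Two distinct variables of $f$ are *symmetric* if interchanging them leaves $f$ unchanged. After renumbering we may take them to be $x_1$ and $x_2$. In this section $\mathbf z\in B^{n-2}$ denotes the remaining variables.

**Definition 3** ([7]). Let $f$ be a positive function with symmetric variables $x_1,x_2$. Its *symmetric variables extension* is
$$g(x_1,x_2,y,\mathbf z)=\big(x_1\wedge x_2\wedge y\wedge f(1,1,\mathbf z)\big)\vee\big((x_1\vee x_2\vee y)\wedge f(1,-1,\mathbf z)\big)\vee f(-1,-1,\mathbf z).$$

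The function $g$ is positive. Since $f$ is positive, $g$ equals $f(a,a,\mathbf z)$ if $x_1=x_2=y=a$, and it equals $f(1,-1,\mathbf z)=f(-1,1,\mathbf z)$ otherwise. Therefore
$$g(a,b,b,\mathbf z)=g(b,a,b,\mathbf z)=g(b,b,a,\mathbf z)=f(a,b,\mathbf z)\qquad\text{for all }a,b\in B.\tag{3}$$
Among three signs two are equal, so the three copies of $B^n$ in (3) cover $B^{n+1}$. Together with Observation 1, this replaces the summability computations of [7, Lemma 6]. The remaining count follows [7].

**Theorem 2.** *Let $f\in\mathcal T_n$ be a positive function with two symmetric variables, and let $g$ be its symmetric variables extension. If $g$ is threshold, then $g\in\mathcal T_{n+1}$.*

**Proof.** The set $E(f)$ is invariant under interchanging the first two coordinates, and by Lemma 1 it does not lie in the hyperplane $x_1=x_2$. So it contains $(1,-1,\mathbf c)$ and $(-1,1,\mathbf c)$ for some $\mathbf c$. By Lemma 2(a), $\mathbf c$ is unique. The other $n-1$ points of $E(f)$ have the form $(a,a,\mathbf z)$.

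Apply Observation 1 to each of the three copies in (3). It follows that $g$ has at most $n-1$ essential points of the form $(a,a,a,\mathbf z)$, and that every other essential point of $g$ has $\mathbf z=\mathbf c$. These other points therefore lie in the three pairs
$$(\pm1,1,-1,\mathbf c),\qquad(-1,\pm1,1,\mathbf c),\qquad(1,-1,\pm1,\mathbf c).$$
At all six points $g$ takes the value $f(1,-1,\mathbf c)$. Moreover, $f$ depends on $x_1$ by Lemma 2(b), so by (3) the function $g$ depends on each of $x_1,x_2,y$. By Observation 2, each pair contains at most one essential point. Thus $|E(g)|\le(n-1)+3$, and Lemma 1 gives $\sigma(g)=n+2$. □

## 5. Concluding remarks

Identity (2) says that extending on a variable amounts to switching, adding a variable, and switching back. It also explains why self-duality had to be excluded in [7]. A function satisfies $f(-\mathbf x)=-f(\mathbf x)$ for all $\mathbf x$ exactly when $x_1$ is irrelevant for $\widetilde f$, so this case is covered by Lemma 2(b).

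We have not addressed the question of [7] whether finitely many operations generate all the classes $\mathcal T_n$. By Lemma 4, it is enough to describe these classes up to permutations, negations and switches. Under this equivalence, extension on a variable is no longer a separate operation, and the functions $f_{n,k}$ are equivalent to linear read-once functions.
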